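# On the best graph-cut approximation of graphic and rigidity matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

Jegelka, Lin and Bilmes minimize submodular functions through upper bounds that can be represented as graph cuts, and they leave open whether every graphic matroid has an exact representation. We ask how close the best upper bound can be when auxiliary nodes are unlimited. For graphic matroids, the worst-case factor is exactly 3/2, and exact representation is possible only for series–parallel graphs. For generic rigidity in $\mathbb R^d$, the factor is exactly $(4d+2)/(3d+1)$ in every dimension. We also determine it for count matroids and simplicial matroids. In each case a graph with two auxiliary layers attains the factor, and no size or depth improves on it.

## 1 Introduction

A set function $f:2^{\mathcal V}\to\mathbb R$ is submodular if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T\subseteq\mathcal V$. Minimization is particularly convenient when $f$ is *graph-representable*, that is, when $f(S)$ is the value of a cut minimized over auxiliary nodes. One maximum flow then minimizes any sum of such terms.

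Jegelka, Lin and Bilmes [11] handle other functions by replacing them with graph-representable upper bounds. The quality of this replacement has a limit that depends only on the function. For nonnegative $f$, we define

$$\alpha(f)=\inf\{\alpha\ge1:\ f\le g\le\alpha f\ \text{ for some graph-representable } g\}.$$

The graph for $g$ may have any size and any nonnegative real weights. We determine the worst-case value of $\alpha$ for several classical families of matroid rank functions.

### 1.1 Motivating question and results

In [11, Section 2], one graphic matroid is represented by way of its dual, and the general case is left open. The answer is negative.

**Theorem 1.** *The rank function of a binary matroid is graph-representable if and only if the matroid has no $M(K_4)$ minor. In particular, a graphic matroid is graph-representable exactly when its graph is series–parallel, i.e., has no $K_4$ minor. For $M(K_4)$, $\alpha=9/8$.*

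Our main result gives the largest possible error. The families are defined in Section 4.

**Theorem 2.** *The supremum of $\alpha$ over each of the following families is as shown.*

| Family | $\sup\alpha$ |
|---|---|
| graphic matroids | $3/2$ |
| generic rigidity matroids in $\mathbb R^d$, $d\ge1$ | $\dfrac{4d+2}{3d+1}$ |
| $(d,\ell)$-count matroids of simple graphs, $0\le\ell<2d$ | $\dfrac{d(2d+1)}{d(2d+1)-\ell}$ |
| $k$-dimensional simplicial matroids over $\mathbb Q$, $k\ge1$ | $\dfrac{2k+1}{k+1}$ |

All four lower bounds follow from one fact: on large complete graphs or complexes, each of these rank functions has, locally and asymptotically, a *least* graph-representable upper bound (Theorem 3). For the graphic matroid, it is the rank function of the bicircular matroid. Thus a representing graph that charges every forest its full rank must charge a typical triangle almost 3, although a triangle has rank 2.

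### 1.2 Background on the limits of graph representations

Živný, Cohen and Jeavons [17] proved that some submodular functions are not graph-representable. Bilmes and Bai [3] proved that the rank function of $M(K_4)$ is not a deep submodular function. Those functions are graph-representable, so our lower bounds extend and quantify their result (Appendix A). It is also classical that $M(K_4)$ is not a gammoid [12], which rules out exact representations with integer weights.

Devanur et al. [5] study approximation by cut functions without auxiliary nodes, and by coverage functions. Benson, Kleinberg and Veldt [2] allow auxiliary nodes, and use approximation to obtain smaller graphs for functions that are already representable. We know of no earlier determination of the factors in Theorem 2.

The bicircular matroid is due to Simões-Pereira [14] and is a familiar companion of the graphic matroid in algorithms [8]. The upper bound 3/2 that it gives is elementary. The main work lies in the lower bounds and in the upper bound for rigidity. Our rerouting step switches between paths where they meet, as in Pym's linkage theorem [13]. Its hypothesis resembles pairwise independence, which Gupta et al. [10] exploit for contention resolution in matroids.

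### 1.3 Notation and preliminaries

A representing graph has *nodes* and *arcs*, and $\delta X$ is the set of arcs leaving a node set $X$. A graph that defines a matroid has *vertices* and *edges*. Its vertex set is $[n]$.

The ground set $\mathcal V$ usually consists of $(k+1)$-subsets of $[n]$, with $k=1$ for graphs. For $S\subseteq\mathcal V$, the neighborhood $\mathcal N(S)$ is the set of $k$-subsets contained in some member of $S$. For graphs, these are the vertices that $S$ touches. The letter $r$ always denotes a matroid rank function.

## 2 Representing rank functions by graph cuts

Following [11], we call $g$ graph-representable if there are a directed graph whose nodes include $\mathcal V\cup\{s,t\}$, arc weights $w\ge0$, and a constant $C$ such that

$$g(S)+C=\min\{w(\delta X):\ s\in X,\ t\notin X,\ X\cap\mathcal V=S\}\qquad\text{for all }S\subseteq\mathcal V.\tag{1}$$

Merging a ground node with $t$ deletes that element, and merging it with $s$ contracts it. Hence exact representability passes to minors. If $s$ is isolated and no arc enters a ground node, the right side of (1) is the maximum flow from $S$ to $t$.

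**Assignment functions.** For each $i\in\mathcal V$, take a node $i'$ and unit arcs $(i,i')$ and $(i',\tau)$ for $\tau\in\mathcal N(\{i\})$. Add arcs $(\tau,t)$ of weight $\theta>0$. This graph represents

$$b_\theta(S)=\min_{T\subseteq S}\big\{|S\setminus T|+\theta|\mathcal N(T)|\big\}.\tag{2}$$

Equivalently, $b_\theta(S)$ is the value of a largest fractional assignment in which each element of $S$ gives at most 1 and each neighbor receives at most $\theta$. For integer $\theta$, the assignment can be taken integral. The function $b_\theta$ is subadditive and satisfies $b_\theta(S)\le|S|$. Scaling an assignment shows that

$$b_{\theta'}\ge\min\{1,\theta'/\theta\}\,b_\theta.\tag{3}$$

Since $r(S)\le|S\setminus T|+r(T)$, we also have

$$r\le b_\theta\quad\text{whenever } r(T)\le\theta|\mathcal N(T)|\text{ for all }T.\tag{4}$$

**Graphic matroids.** Let $r$ be the rank function of a simple graph on $n\ge3$ vertices, and put $\theta=1-1/n$. For nonempty $T$ we have $r(T)\le|\mathcal N(T)|-1\le\theta|\mathcal N(T)|$, so $r\le b_\theta$. A component with $m\ge3$ vertices contributes at most $\theta m\le\frac32\theta(m-1)$ to $b_\theta$. A single edge contributes at most $1\le\frac32\theta$. Therefore

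$$\alpha(r)\le\tfrac32\left(1-\tfrac1n\right).\tag{5}$$

The bound extends to multigraphs. Loops become isolated nodes, and the members of a parallel class get unit arcs to one auxiliary node that stands for the class.

**Flows.** For lower bounds, we turn an arbitrary representation into a flow network.

**Lemma 1.** *Let $g\ge r$ be graph-representable with $g(\emptyset)=0$. There is a network containing $\mathcal V\cup\{t\}$, with capacities $c$, whose maximum flow value $\bar g(S)$ from $S$ to $t$ satisfies $r\le\bar g\le g$. For every independent set $I$, this network can carry one unit from each element of $I$ to $t$ simultaneously.*

*Proof.* The minimum of $g$ is 0, so a maximum $(s,t)$-flow in (1) has value $C$. Let $c$ be its residual capacities. Then $c(\delta X)=w(\delta X)-C$ whenever $s\in X$ and $t\notin X$, and some such set $X_0$ has $c(\delta X_0)=0$.

Adding $X_0$ to a node set never increases its residual cut. In a minimum cut between $S$ and $t$, we may therefore put $s$ on the side of $S$. This gives $\bar g(S)=\min_{T\supseteq S}g(T)$, which lies between $r(S)$ and $g(S)$.

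Finally, join a new source to $I$ by unit arcs. Every cut has value at least $|I\setminus S|+\bar g(S)\ge|I|$ for some $S\subseteq I$. The max-flow min-cut theorem gives the required flow. □

### 2.1 Exact representations

Let $E$ be the edge set of $K_4$, and let $T_i$ be the triangle that avoids vertex $i$. Split $E$ into the paths $P=\{12,23,34\}$ and $Q=\{13,14,24\}$. The next inequality comes from a multimorphism, the tool used in [17].

**Lemma 2.** *Every graph-representable $g$ on $E$ satisfies*

$$\sum_{i=1}^4g(T_i)\ \ge\ g(E)+g(P)+g(Q)+g(\emptyset).$$

*Proof.* Let $X_i$ attain the minimum in (1) for $T_i$, and label each node $x$ by $y(x)=\{i:x\notin X_i\}$. Then $s$ has label $\emptyset$, the ground node $ij$ has label $\{i,j\}$, and $t$ has label $[4]$.

Consider four families of labels: those of size at most 3, those contained in an edge of $P$, those contained in an edge of $Q$, and $\{\emptyset\}$. Each family is closed under taking subsets. The paths partition $E$ and each covers all vertices, so a label $y$ belongs to exactly $4-|y|$ families.

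Let $Y_1,\dots,Y_4$ be the corresponding node sets. They contain $s$, avoid $t$, and meet the ground set in $E,P,Q,\emptyset$, respectively. An arc from label $y$ to label $y'$ leaves exactly $|y'\setminus y|$ of the $X_i$. If it leaves $Y_j$, then family $j$ contains $y$ but not $y\cup y'$. There are exactly $|y'\setminus y|$ families with this property. Hence $\sum_jw(\delta Y_j)\le\sum_iw(\delta X_i)$, and the constants $C$ cancel. □

*Proof (Theorem 1).* If $r\le g\le\alpha r$ on $M(K_4)$, then Lemma 2 gives $8\alpha\ge9$. Inequality (5) with $n=4$ matches this bound. In particular, no matroid with an $M(K_4)$ minor is representable.

Conversely, every binary matroid without an $M(K_4)$ minor is a gammoid [4, 12]. That is, $r(S)$ is the largest number of node-disjoint paths from $S$ to a fixed target set in some directed graph. Split every node into a unit arc, join the targets to $t$, and give each element a separate entry node. This yields a representation (1). □

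## 3 The least upper bound

Fix positive integers $d,k$ with $d=1$ or $k=1$, and let $\mathcal V$ consist of all $(k+1)$-subsets of $[n]$, where $n\ge2d+2k$. For $A\subseteq[n]$ with $|A|\le d$, define the *cone*

$$I_A=\{\tau\cup\{a\}:\ a\in A,\ \tau\subseteq[n]\setminus A,\ |\tau|=k\}.$$

For $k=1$, this is the complete bipartite graph between $A$ and its complement. For $d=k=1$, it is a star.

**Theorem 3.** *Suppose that all cones are independent for $r$. Let $g\ge r$ be graph-representable with $g(\emptyset)=0$. For every $H\subseteq\mathcal V$ and a uniformly random permutation $\pi$ of $[n]$,*

$$\mathbb E\,g(\pi H)\ \ge\ \left(1-|H|\sqrt{\frac{2}{n-2d-2k+1}}\right)b_d(H).$$

The error term does not depend on the representing graph. We give two consequences before the proof.

**Corollary 1.** *Fix $d,k,m$ and $\varepsilon>0$. Under the hypotheses of Theorem 3, all but an $O(n^{-1/2})$ fraction of the $m$-sets $W\subseteq[n]$ satisfy $g(S)\ge b_d(S)-\varepsilon$ for every $S$ whose members lie inside $W$.*

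*Proof.* Put a unit arc in front of each ground node in the network of Lemma 1. The resulting flow function $\tilde g$ is graph-representable and nondecreasing, and $r(S)\le\tilde g(S)\le\min\{g(S),|S|\}$.

Let $H$ lie inside $[m]$, with $b_d(H)=|H|$. By Theorem 3, the nonnegative variable $|H|-\tilde g(\pi H)$ has mean $O(n^{-1/2})$. Apply Markov's inequality and a union bound over these finitely many $H$. The claim follows because every $S$ has a subset $H$ with $|H|=b_d(H)=b_d(S)$. □

If also $r\le b_d$, then $b_d$ is itself an upper bound, and Corollary 1 says in what sense it is the least one. The optimal factor then reduces to a combinatorial ratio.

**Corollary 2.** *Let $r$ be a matroid rank function on finite sets of $(k+1)$-subsets of $\mathbb N$, invariant under relabeling vertices. Let $r_n$ be its restriction to the vertex set $[n]$. If all cones are independent and $r\le b_d$, then*

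$$\sup_n\alpha(r_n)=\lim_{n\to\infty}\alpha(r_n)=\sup_{H\ne\emptyset}\frac{b_d(H)}{r(H)}.$$

*Proof.* Taking $g=b_d$ bounds every $\alpha(r_n)$ by the right side. Conversely, if $r_n\le g\le\alpha r_n$, then $\mathbb E\,g(\pi H)\le\alpha\, r(H)$. Fix $H$, apply Theorem 3, and let $n\to\infty$. □

### 3.1 Combining flows by rerouting

For a triangle $uvw$, we would like to route $uv$ as in the star at $u$, route $vw$ as in the star at $v$, and route $wu$ as in the star at $w$. Given $u$ and $v$, the flow of $vw$ uses on average at most a $1/(n-2)$ fraction of any fixed arc. However, paths can be arbitrarily long, so a union bound over arcs does not control collisions. We use instead that a path which meets many other paths also has many ways to reach the sink.

A *flow* $\phi$ assigns nonnegative weights to the simple paths from ground nodes to $t$. Its value $|\phi|$ is the total weight, and its load $L_\phi(a)$ is the weight of the paths through arc $a$. The flow is *feasible* if $L_\phi\le c$.

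**Lemma 3.** *Let $\phi,\mu$ be flows. The weight of each path $P$ of $\phi$ can be split among finitely many walks to $t$, each consisting of a prefix of $P$ followed by a possibly empty suffix of a path of $\mu$, so that:*

*(a) the suffixes have total load at most $L_\mu$;*

*(b) there is a set $\mathcal B$ of paths, with $\mu(\mathcal B)\le|\phi|$, that contains every path sharing an arc with one of the prefixes.*

*Proof.* Give every path $Q$ a budget $\mu(Q)$. Process the paths $P$ one at a time, moving the weight $\phi(P)$ along $P$. Before leaving a node $x$, hand as much of the remaining weight as possible to paths through $x$, charging their remaining budgets in a fixed order. Weight handed to $Q$ follows $Q$ from $x$ to $t$. Weight that is never handed over follows all of $P$. Keep only walks of positive weight.

No budget is exceeded, which gives (a). Let $\mathcal B$ be the set of paths with no budget left at the end, including those with $\mu(Q)=0$. At most $|\phi|$ was handed over, so $\mu(\mathcal B)\le|\phi|$. If a prefix contains an arc $(x,x')$, then some weight could not be handed over at $x$. Hence every path through $x$ lies in $\mathcal B$. □

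**Lemma 4.** *Let $\phi_1,\dots,\phi_h$ be random feasible flows on a finite probability space, and let the random set $S$ contain the starting nodes of all their paths. Let $p>0$. Suppose that each pair of distinct indices can be ordered as $(i,j)$ so that*

$$\mathbb E[L_{\phi_j}\mid\phi_i]\le p\,c.\tag{6}$$

*Then $\mathbb E\,\bar g(S)\ge(1-h\sqrt{2p})\sum_i\mathbb E|\phi_i|$.*

*Proof.* Fix one such order for each pair, and write $i\to j$. Put $q=h^2p/2$, $K=q^{-1/2}$ and $F=\sum_i\mathbb E|\phi_i|$. Define the flows

$$\mu_i=K\sum_{j:\,i\to j}\mathbb E[\phi_j\mid\phi_i].$$

Apply Lemma 3 to $\phi_i$ and $\mu_i$ with fixed processing orders. The resulting set $\mathcal B_i$ is a function of $\phi_i$ alone.

For every $i\to j$, discard the walks of $\phi_j$ that came from paths in $\mathcal B_i$. The expected discarded weight is at most

$$\sum_i\mathbb E\sum_{j:\,i\to j}\phi_j(\mathcal B_i)=\frac1K\sum_i\mathbb E\,\mu_i(\mathcal B_i)\le\frac FK.$$

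By (b), surviving prefixes with different indices share no arc. Each $\phi_i$ is feasible, so these prefixes have total load at most $c$. By (a) and (6), the suffixes have total load at most $K\binom h2pc\le Kqc$.

Every surviving walk crosses every cut between $S$ and $t$. Thus $(1+Kq)\bar g(S)$ is at least the surviving weight. Taking expectations,

$$\mathbb E\,\bar g(S)\ge\frac{1-\sqrt q}{1+\sqrt q}\,F\ge(1-2\sqrt q)F.\qquad\square$$

### 3.2 Proof of Theorem 3

Take the network of Lemma 1. For each cone $I_A$, fix a feasible flow with one unit starting at each of its elements. For a $k$-set $\tau$ disjoint from $A$, let $\psi_{A,\tau}$ be the part that starts at the elements $\tau\cup\{a\}$, $a\in A$. Then

$$|\psi_{A,\tau}|=|A|,\qquad\sum_\tau L_{\psi_{A,\tau}}\le c.\tag{7}$$

Choose an integral assignment attaining $b_d(H)$. For each $\tau$ that receives an element, let $A_\tau$ be the set of vertices $a$ such that $\tau\cup\{a\}$ is assigned to $\tau$. Then $|A_\tau|\le d$. Define

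$$\phi_\tau=\psi_{\pi A_\tau,\,\pi\tau}.$$

These are at most $|H|$ random feasible flows. They start in $\pi H$, and their values sum to $b_d(H)$.

It remains to check (6) for $\tau\ne\tau'$. Suppose that both $\tau'\subseteq\tau\cup A_\tau$ and $\tau\subseteq\tau'\cup A_{\tau'}$. Then $|\tau'\setminus\tau|\le\min\{d,k\}=1$. So $\tau\cup\tau'$ is an element assigned to both $\tau$ and $\tau'$, which is impossible. After exchanging the two sets if necessary, there is therefore a vertex $x\in\tau'\setminus(\tau\cup A_\tau)$.

Condition on the values of $\pi$ on $\tau\cup A_\tau\cup A_{\tau'}\cup(\tau'\setminus\{x\})$. This set omits $x$ and has at most $2d+2k-1$ vertices. The conditioning fixes $\phi_\tau$ and $\pi A_{\tau'}$, and it leaves $\pi\tau'$ uniform over at least $n-2d-2k+1$ distinct sets. By (7), the conditional expected load of $\phi_{\tau'}$ is at most $pc$, where $p=1/(n-2d-2k+1)$.

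Averaging gives (6). Lemma 4 and $g\ge\bar g$ complete the proof. □

## 4 Sharp factors for special cases

We prove Theorem 2 by evaluating the ratio in Corollary 2. Deleting elements does not increase $\alpha$, so complete graphs and complexes are the worst cases.

**Graphic matroids.** Stars are independent, and a triangle has $b_1=3$ and $r=2$. Theorem 3 and (5) give, for $n\ge4$,

$$\frac32\left(1-3\sqrt{\frac2{n-3}}\right)\ \le\ \alpha(r_{K_n})\ \le\ \frac32\left(1-\frac1n\right).\tag{8}$$

Both sides tend to 3/2. We do not determine $\alpha(r_{K_n})$ for individual $n\ge5$.

**Rigidity matroids.** Place the vertices at generic points $z_v\in\mathbb R^d$. Give the edge $uv$ the vector in $(\mathbb R^d)^n$ with $z_u-z_v$ in block $u$, with $z_v-z_u$ in block $v$, and with zeros elsewhere. Let $r$ be the linear rank. We use three standard facts [9]:

- (R1) $r(S)\le d|\mathcal N(S)|$.
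- (R2) Deleting a vertex of degree $D$ lowers the rank by at least $\min\{d,D\}$.
- (R3) $r(K_m)=dm-\binom{d+1}2$ for $m\ge d+1$.

By (R1) and (4), $r\le b_d$. By (R2), cones are independent. Splitting each edge of $K_{2d+1}$ equally between its ends gives $b_d(K_{2d+1})=d(2d+1)$, whereas $r(K_{2d+1})=d(3d+1)/2$. The next lemma shows that no graph has a larger ratio.

**Lemma 5.** *If $r$ satisfies (R2), then $r(S)\ge\frac{3d+1}{4d+2}\,b_d(S)$ for every simple graph $S$.*

*Proof.* We delete vertices of minimum degree and track a potential, as in Wei's bound for independent sets [16]. Our potential mixes assignment functions of different capacities. For integers $j\ge d$, put

$$y_j=\frac{d(d+1)}{j(j+1)},\qquad\lambda_j=y_j-y_{j+1},\qquad\Phi=\sum_{j\ge d}\lambda_j\,b_{j/2}.$$

The $\lambda_j$ are positive and sum to 1. Since $\lambda_j\,j/2=d(d+1)/((j+1)(j+2))$, telescoping gives, for $D\ge d$,

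$$\sum_{j=d}^{D-1}\lambda_j\frac j2=d-Dy_D,\qquad\sum_{j\ge D}\lambda_j=y_D.\tag{9}$$

We show $\Phi(S)\le r(S)$ by induction on $|S|$, the empty graph being trivial. Let $v\in\mathcal N(S)$ have minimum degree $D$, and obtain $S'$ by deleting $v$. By (R2), it suffices to prove

$$\Phi(S)-\Phi(S')\le\min\{d,D\}.$$

Every $b_\theta$ drops by at most $D$, which settles the case $D\le d$.

Now let $D>d$ and $d\le j<D$. Because $S$ is simple, every vertex of $\mathcal N(S)\setminus\{v\}$ has degree at least $D-1\ge j$ in $S'$. Splitting the edges equally offers each of these vertices at least $j/2$. Hence

$$b_{j/2}(S')=\tfrac j2\big(|\mathcal N(S)|-1\big)\ge b_{j/2}(S)-\tfrac j2.$$

By (9), $\Phi$ drops by at most $(d-Dy_D)+Dy_D=d$. This completes the induction.

Finally, (3) and (9) with $D=2d$ give

$$\Phi\ \ge\ \left(\frac{d-2d\,y_{2d}}d+y_{2d}\right)b_d=(1-y_{2d})\,b_d=\frac{3d+1}{4d+2}\,b_d.\qquad\square$$

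The argument needs no combinatorial description of rigidity. In $\mathbb R^3$, for example, one maximum flow gives the rank within a factor 7/5, and no graph representation has a better worst-case factor.

**Count matroids.** For integers $0\le\ell<2d$, a simple graph is independent if each nonempty subset $T$ of its edges has $|T|\le d|\mathcal N(T)|-\ell$. The rank is [7]

$$r(S)=\min\Big\{|S_0|+\sum_{i\ge1}\big(d|\mathcal N(S_i)|-\ell\big)\Big\},$$

where $S$ is partitioned into $S_0$ and nonempty sets $S_1,S_2,\dots$. Again $r\le b_d$. Cones are independent because $ab\le d(a+b)-(2d-1)$ for $1\le a\le d$ and $b\ge1$.

Let $\beta=d(2d+1)/(d(2d+1)-\ell)$. A part on $m\ge2$ vertices satisfies

$$b_d(S_i)\le\min\Big\{\binom m2,\,dm\Big\}\le\beta(dm-\ell).$$

For $m\ge2d+1$, the last step holds because $dm/(dm-\ell)$ is nonincreasing. For smaller $m$, it holds because $\binom m2-\beta(dm-\ell)$ is convex in $m$ and nonpositive at $m=2$ and $m=2d+1$. Subadditivity now gives $b_d\le\beta r$, and $K_{2d+1}$ attains equality.

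**Simplicial matroids.** Let $r(S)$ be the rational rank of the columns $S$ of the simplicial boundary matrix. Its rows are the $k$-sets, its columns are the $(k+1)$-sets, and its nonzero entries are the usual signs at the incidences. Take $d=1$.

By (4), $r\le b_1$. The cone at $a$ is independent, since each row $\tau\not\ni a$ meets only its column $\tau\cup\{a\}$. The cone also spans, since the boundary of a boundary vanishes.

Let $H$ be the complete complex on $2k+1$ vertices, so that $r(H)=\binom{2k}k$. Its incidence graph is regular and bipartite, and hence has a perfect matching. Thus $b_1(H)=\binom{2k+1}{k+1}$, and the ratio is $(2k+1)/(k+1)$. The matching upper bound is an application of the scaling method for design matrices [1, 6].

**Lemma 6.** *For every $S$, $r(S)\ge\frac{k+1}{2k+1}\,b_1(S)$.*

*Proof.* Let $N=b_1(S)>0$. A maximum assignment selects an $N\times N$ submatrix $M$ with nonzero diagonal. Sinkhorn and Knopp [15] proved that, for a nonnegative square matrix with a positive diagonal, alternately normalizing rows and columns converges to a doubly stochastic matrix.

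Apply this to the squared entries of $M$. We obtain a limit $B$ of row and column scalings of $M$ whose rows and columns all have unit Euclidean norm. Its rank is at most $r(S)$.

The matrix $G=BB^\top$ has trace $N$. Two rows of $B$ share at most one nonzero column, and each column has at most $k+1$ nonzero entries. Therefore

$$\operatorname{tr}G^2=N+\sum_\sigma\Big(1-\sum_\tau B_{\tau\sigma}^4\Big)\le N\Big(2-\frac1{k+1}\Big).$$

Cauchy–Schwarz gives $\operatorname{rank}G\ge(\operatorname{tr}G)^2/\operatorname{tr}G^2\ge\frac{k+1}{2k+1}N$. □

Corollary 2 now gives the remaining rows of Theorem 2.

## A The class of deep submodular functions

A deep submodular function [3] is built from nonnegative modular functions by taking nonnegative combinations and composing with nondecreasing concave functions that vanish at 0. An arbitrary modular function may be added at the end.

**Proposition 1.** *Every deep submodular function is graph-representable. Hence all lower bounds in Theorems 1 and 2 hold for deep submodular functions of any width and depth.*

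*Proof.* Consider the maximum-flow functions of networks in which no arc enters a ground node. This class contains the nonnegative modular functions. It is closed under nonnegative combinations, by scaling the networks and gluing them at $\mathcal V\cup\{t\}$. It is also closed under $g\mapsto\min\{g,\gamma\}$, by adding an arc of capacity $\gamma$ from $t$ to a new sink.

On the finite range of $g$, a nondecreasing concave function that vanishes at 0 is a nonnegative combination of such truncations [11, Appendix A]. So the class is closed under the required compositions. The final modular term is represented, up to a constant, by arcs from $s$ and arcs to $t$. □
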